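\documentclass[10pt]{amsart}
\usepackage[text={420pt,660pt},centering]{geometry}
\usepackage{mathtools,amssymb,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\1}{\mathbf 1}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Pack}{\operatorname{Pack}}
\newcommand{\cB}{\mathcal B}
\newcommand{\cI}{\mathcal I}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cX}{\mathcal X}
\newcommand{\sR}{\mathsf R}
\newcommand{\sq}{\mathsf q}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\step}[1]{\par\smallskip\noindent\emph{#1}\par\nopagebreak}

\title[Local overlap gaps in the SK spin glass]{Local overlap gaps in the SK spin glass: sharp thresholds at zero temperature}
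\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The zero-temperature Parisi order parameter $\gamma$ of the zero-field Sherrington--Kirkpatrick model is strictly increasing, so pairs of near-ground states realize every overlap. We ask which overlaps a single near-ground state can miss. Let $1\ll E\ll N$ and fix $0<a<b<1$. With high probability, every configuration within $E$ of the maximal energy has a partner, at absolute overlap in $[a,b]$, within $\bigl(\frac{\gamma(b)}{\gamma(b)-\gamma(a)}+o(1)\bigr)E$ of the maximal energy. This constant is sharp. More generally, a continuous function occurs on the scale $E$ as the energy profile seen from some configuration if and only if it vanishes at zero and dominates its running $\mathrm d\gamma$-average. We also find, to first order in $E$, the metric entropy of the configurations with prescribed local gaps.
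\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

The ground-state energy of the Sherrington--Kirkpatrick model \cite{SK} is given by a zero-temperature form \cite{AC} of the Parisi formula \cite{Guerra,Talagrand}. Building on Lopatto's work at positive temperature \cite{Lopatto}, the paper \cite{Chen} proved that the minimizer in this formula is strictly increasing. Consequently the model has no overlap gap: every overlap is approximately realized by some pair of near-ground states. Here we fix one member of the pair. Does \emph{every} near-ground state have comparably good partners at every overlap? If not, what can the landscape look like from one of them?

Let $\Sigma_N:=\{-1,1\}^N$, let $(g_{ij})_{i<j}$ be independent standard Gaussian variables, and put
\[
 H_N(\sigma):=\frac1{\sqrt N}\sum_{i<j}g_{ij}\sigma_i\sigma_j,\qquad
 R(\sigma,\tau):=\frac1N\sum_i\sigma_i\tau_i,\qquad r(\sigma,\tau):=|R(\sigma,\tau)|.
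\]
The \emph{depth} of a configuration, and the set of configurations of depth at most $y$, are
\[
 D(\sigma):=\max_{\Sigma_N}H_N-H_N(\sigma)\quad\text{and}\quad S(y):=\{\sigma:D(\sigma)\le y\}.
\]
A set is \emph{$q$-separated} if $r\le q$ for any two distinct elements. We write $\Pack_q(\cX)$ for the largest size of a $q$-separated subset of $\cX$.

For a nonnegative, nondecreasing, right-continuous and integrable function $\zeta$ on $[0,1)$, let
\[
 \partial_t\Phi_\zeta+\tfrac12\bigl(\partial_{xx}\Phi_\zeta+\zeta(t)(\partial_x\Phi_\zeta)^2\bigr)=0,\quad \Phi_\zeta(1,x)=|x|,\qquad
 \cP(\zeta):=\Phi_\zeta(0,0)-\frac12\int_0^1t\zeta(t)\dd t.
\]
Then $N^{-1}\max H_N\to e_\star:=\min\cP$ by \cite[Theorem 1]{AC}. The functional $\cP$ is continuous in $L^1$ and has a unique minimizer $\gamma$ \cite[Proposition 2 and Theorem 4]{CHL}. Set $\nu:=\mathrm d\gamma$. We use the following result as an input.

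\begin{theorem}[Zero-temperature structure {\cite[Theorem 1.3]{Chen}}]\label{thm:input}
The function $\gamma$ is smooth and strictly increasing on $[0,1)$, and $\gamma(0)=0$.
\end{theorem}

Throughout the paper, $E=E_N$ is any deterministic sequence with
\begin{equation}\label{eq:scale}
 E\to\infty\quad\text{and}\quad E/N\to0.
\end{equation}
An event holds \emph{with high probability} (w.h.p.) if its probability tends to one as $N\to\infty$. Our first result answers the first question.

\begin{theorem}[The deepest local gap]\label{thm:gap}
For fixed $0<a<b<1$,
\[
 \frac1E\max_{\sigma\in S(E)}\ \min_{\tau:\,a\le r(\sigma,\tau)\le b}D(\tau)\ \longrightarrow\ \frac{\gamma(b)}{\gamma(b)-\gamma(a)}=\frac{\nu([0,b])}{\nu([a,b])}\qquad\text{in probability.}
\]
\end{theorem}

The limit is finite because $\nu$ has full support. It is larger than one, so every window of overlaps is missed within $S(E)$ by some element of $S(E)$.

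We next describe the whole landscape seen from one configuration, that is, its zero-temperature Franz--Parisi potential \cite{FP95}. Let $p\in C([0,1])$ and $\eta>0$. We say that $\sigma$ \emph{has profile $p$ to accuracy $\eta$} if
\begin{enumerate}[label=\textup{(P\arabic*)},leftmargin=3em]
\item $D(\sigma)\le(p(1)+\eta)E$;
\item $D(\tau)\ge\bigl(p(r(\sigma,\tau))-\eta\bigr)E$ for every $\tau$;
\item for every $t\in[0,1]$ there is a $\tau$ with $|r(\sigma,\tau)-t|\le\eta$ and $D(\tau)\le(p(t)+\eta)E$.
\end{enumerate}

\begin{theorem}[Classification of profiles]\label{thm:profiles}
Let $p\in C([0,1])$. If
\begin{equation}\label{eq:admissible}
 p(0)=0\quad\text{and}\quad p(t)\ge\frac1{\gamma(t)}\int_0^tp\dd\nu\qquad\forall t\in(0,1),
\end{equation}
then for every $\eta>0$, w.h.p.\ some configuration has profile $p$ to accuracy $\eta$. If \eqref{eq:admissible} fails, then for all small $\eta>0$, w.h.p.\ no configuration does.
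\end{theorem}

Finally, we count the configurations with prescribed gaps. Fix $q\in(0,1)$. Let $g:[0,1]\to[0,\infty)$ be Riemann integrable and vanish outside a compact subset of $(0,q)$. Define
\[
 \cX(g,\theta):=\bigl\{\sigma:\ D(\sigma)\le\theta E,\ \text{ and }D(\tau)\ge g(r(\sigma,\tau))E\text{ for every }\tau\bigr\}.
\]
Let $m_g$ be the absolutely continuous solution of
\begin{equation}\label{eq:ODE}
 m_g'=\frac{\gamma'}{\gamma}\,(g-m_g)_+,\qquad m_g=0\text{ near }0,
\end{equation}
and put $m(g):=m_g(q)$.

\begin{theorem}[Threshold and entropy]\label{thm:count}
Let $q$ and $g$ be as above.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.4em]
\item If $\theta<m(g)$, then $\cX(g,\theta)$ is empty w.h.p.
\item If $\theta>m(g)$, then $E^{-1}\log\Pack_q(\cX(g,\theta))\to\gamma(q)(\theta-m(g))$ in probability.
\end{enumerate}
\end{theorem}

\begin{remark}[Special cases]
If $I$ is a finite union of closed intervals in $(0,q)$, then $m(\1_I)=1-\exp(-\int_I\gamma'/\gamma)$. Thus, for $0<\theta<1$, some element of $S(\theta E)$ has no partner in $S(E)$ at any overlap in $I$ when
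\[
 \int_I\frac{\gamma'(t)}{\gamma(t)}\dd t<\log\frac1{1-\theta},
\]
and there is no such element when the reverse strict inequality holds. Taking $g=0$ gives $\Pack_q(S(E))=e^{(\gamma(q)+o(1))E}$. Taking a narrow window in Theorem~\ref{thm:gap} shows that, for any fixed $L$, w.h.p.\ there is a $\sigma\in S(E)$ such that every path of single spin flips from $\sigma$ to $-\sigma$ reaches depth $LE$.
\end{remark}

\begin{remark}[Range of scales]
The sequence $E$ may diverge arbitrarily slowly. By a diagonal argument, the theorems also hold for $E=\varepsilon N$ when first $N\to\infty$ and then $\varepsilon\to0$. They give no exact formula at fixed $\varepsilon$, and they do not treat windows that shrink with $N$.
\end{remark}

Earlier work on the near-ground states of the SK model mostly concerns the existence of many of them. Chatterjee \cite{Chatterjee}, Ding, Eldan, and Zhai \cite{DEZ}, and Chen, Handschy, and Lerman \cite{CHL} found, respectively, logarithmically, polynomially, and exponentially many nearly orthogonal ones. Auffinger, Chen, and Zeng \cite[Equation (6)]{ACZ} showed that each point in the support of $\nu$ is realized by a pair. Under full support, Sellke \cite[Theorem 4]{Sellke} realized every finite ultrametric of admissible diameter. Another proof of full support is in \cite{OpenAI}. In the opposite direction, gapped states have an energy barrier at overlap close to one, and this is used in \cite{SellkeMixing} to prove slow mixing. We know of no earlier determination of the local gaps in Theorem~\ref{thm:gap} or of the profiles in Theorem~\ref{thm:profiles}.

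Condition \eqref{eq:admissible} has a heuristic explanation. It says that
\begin{equation}\label{eq:I}
 \cI_p(t):=\int_0^t\bigl(p(t)-p(s)\bigr)\,\nu(\mathrm ds)
\end{equation}
is nonnegative, and $\cI_p(t)=\int_0^t\gamma\dd p$ for Lipschitz $p$. In the physicists' hierarchical picture of the low-lying states \cite{FP00}, the expected number of ancestors at level $t$ whose line of descent follows the depths $Ep$ is $e^{E\cI_p(t)}$. As for a branching random walk, the line should exist when none of these numbers is small. Aronow and Lopatto \cite{AL} recently established the hierarchical picture for Gibbs samples of the unperturbed SK model. That result concerns typical samples at fixed temperature, whereas our theorems concern all near-ground states and are decided by rare ones.

Our proof changes the couplings so that the energy of each near-ground state $\tau$ moves by a prescribed function of $r(\sigma,\tau)$, and computes the probability cost of the change. A quadratic Hamiltonian seems to permit only the function $r^2$. However, between near-ground states the matrix elements of any polynomial of the coupling matrix are determined by the overlap, and the resulting functions of the overlap are dense.

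\medskip\noindent\textbf{Organization of the paper.}
Section~\ref{sec:spectral} computes these matrix elements. Section~\ref{sec:tilt} constructs the change of couplings and deduces that all near-ground states are approximately ultrametric. Section~\ref{sec:peaks} proves the three theorems. Appendix~\ref{app:technical} proves three technical lemmas, and Appendix~\ref{app:relations} identifies the arguments adapted from earlier work.

\section{Spectral overlaps of near-ground states}\label{sec:spectral}

\subsection{Notation and technical lemmas}

Put $(x,y):=N^{-1}\sum_ix_iy_i$. Let $A$ and $B$ be independent real symmetric matrices with density proportional to $\exp(-\frac N4\tr A^2)$. Set $\omega:=(A,B)$ and $G:=(A+B)/\sqrt2$. For a symmetric matrix $M$, let $H^M(\sigma):=\frac12\sigma^{\mathsf T}M\sigma$. We work with $H:=H^G$, which has the law of $H_N$ up to the additive constant $\frac12\tr G$. W.h.p.\ the operator norms of $A$, $B$ and $G$ are at most $3$. We often use
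\begin{equation}\label{eq:triangle}
 |R(\sigma,\tau)-R(\sigma',\tau)|\le1-R(\sigma,\sigma'),
\end{equation}
which also holds with $r$ in place of $R$.

For random functions $X,Y$ of $(\sigma,\tau)$, write $X\approx Y$ if for every $\eta>0$ there is an $\varepsilon>0$ such that w.h.p.\ $|X-Y|\le\eta$ on all of $S(\varepsilon N)^2$.

Define polynomials by $U_{-1}=0$, $U_0=1$ and $U_{k+1}(x)=xU_k(x)-U_{k-1}(x)$. They are orthonormal for the semicircle law. For $k\ge0$, set
\begin{gather*}
 W_k(x,y):=2^{k/2}(x,U_k(A)y),\qquad V_{k+1}(x,y):=2^{(k+1)/2}(x,BU_k(A)y),\\
 \chi(t):=\int_t^1\gamma(s)\dd s,\qquad \Omega_k(t):=(k+1)\int_0^t\chi(|s|)^k\dd s.
\end{gather*}
For every $u\in[0,1]$,
\begin{equation}\label{eq:recursion}
 \int_0^u(t\Omega_k(t))'\gamma(t)\dd t+\int_u^1\bigl(\Omega_k(u)+u\Omega_k'(t)\bigr)\gamma(t)\dd t=\Omega_{k+1}(u).
\end{equation}
Indeed, the second integral equals $\Omega_k(u)\chi(u)+u\chi(u)^{k+1}$. Both sides therefore vanish at zero and have derivative $(k+2)\chi(u)^{k+1}$.

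The next three lemmas are proved in Appendix~\ref{app:technical}.

\begin{lemma}[Two sum rules]\label{lem:sum}
We have $\chi(0)=\int(1-t)\,\nu(\mathrm dt)=1$ and $e_\star=\int_0^1t\gamma(t)\dd t$.
\end{lemma}

\begin{lemma}[A crude packing bound]\label{lem:crude}
Fix $q\in(0,1)$. If $y=y_N\to\infty$ and $y\le(1-q)N/6$, then w.h.p.\ $\Pack_q(S(y))\le e^{12y/(1-q)}$. Consequently, for every $c>0$ there is an $\varepsilon>0$ such that w.h.p.\ $|S(\varepsilon N)|\le e^{cN}$.
\end{lemma}

\begin{lemma}[Random matrix estimates]\label{lem:matrix}
Fix $k\ge0$.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=2.2em]
\item $W_k(\sigma,\tau)\approx(\sigma,U_k(G)\tau)$ and $V_{k+1}(\sigma,\tau)\approx(\sigma,U_{k+1}(G)\tau)$.
\item For every $\eta>0$ there is a $\delta>0$ such that w.h.p.\ $|W_k(v,v)-\1_{\{k=0\}}(v,v)|\le\eta\,(v,v)$ for all $v=\sigma-\tau$ with $\sigma,\tau\in\Sigma_N$ and $R(\sigma,\tau)\ge1-\delta$.
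\end{enumerate}
\end{lemma}

\subsection{The overlap determines the matrix elements}

\begin{proposition}[Spectral overlaps]\label{prop:spectral}
For every $k\ge0$, we have $W_k(\sigma,\tau)\approx\Omega_k(R(\sigma,\tau))$.
\end{proposition}

\begin{proof}
The case $k=0$ is an identity. Suppose that the claim holds for $k$ and fails for $k+1$.

\step{Step 1: An exceptional set of pairs that depends only on $A$.}
Both sides are odd in $\tau$, so it suffices to consider $R\ge0$. By compactness of $[0,1]$, there are $u\in[0,1]$, $\eta>0$ and a sign $\varsigma$ such that, for every $\varepsilon>0$, the set
\[
 \cB:=\bigl\{\rho=(\sigma^1,\sigma^2):\ |R(\sigma^1,\sigma^2)-u|\le\varepsilon,\ \ \varsigma\,[W_{k+1}(\sigma^1,\sigma^2)-\Omega_{k+1}(u)]\ge\eta\bigr\}
\]
meets $S(\varepsilon N)^2$ with probability bounded away from zero along a subsequence. If $u=1$, we also require $\sigma^1=\sigma^2$ in the definition of $\cB$. This is allowed, after decreasing $\eta$, because $W_{k+1}$ is Lipschitz when $\|A\|\le3$.

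Choose positive step functions $\gamma_n\to\gamma$ in $L^1$, each with strictly increasing values on the cells of a finite grid of $[0,1]$ containing $u$. Choose $\beta=\beta_n\to\infty$ with $\beta>\max\gamma_n$, and put
\[
 \varepsilon:=1/\beta\quad\text{and}\quad\kappa_n:=\cP(\gamma_n)-e_\star+1/\beta.
\]
In this proof, $o(1)$ refers to the limit in which first $N\to\infty$ along the subsequence attached to $\varepsilon$, and then $n\to\infty$. Constants $C$ do not depend on $n$ or $N$.

Extend each Hamiltonian to pairs by summing over the two members. By Gaussian concentration in $B$, there is an $A$-measurable event $\mathcal E\subset\{\|A\|\le3\}$, with probability bounded away from zero at fixed $n$, on which
\begin{equation}\label{eq:bad-max}
 \max_{\cB}H\ge N(2e_\star-5\varepsilon)
\end{equation}
holds both in conditional expectation and with conditional probability tending to one, given $A$. Let $\E'$ denote expectation conditional on $\mathcal E$. Events that hold w.h.p.\ still do so under this conditioning.

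\step{Step 2: Interpolation.}
Let $\widehat\gamma_n$ equal $\gamma_n/2$ on $[0,u)$ and $\gamma_n$ on $[u,1)$, and define $\widehat\gamma$ from $\gamma$ in the same way. Let $(w_\alpha)$ be a Ruelle cascade whose overlap $t=t(\alpha,\alpha')$ has distribution function $\widehat\gamma_n/\beta$ on $[0,1)$, with $t(\alpha,\alpha)=1$. We use three standard facts \cite[Sections 2.2, 2.3 and Theorem 4.4]{PanchenkoBook}. Suppose that $X_\alpha$ is a Lipschitz function of independent Gaussian variables attached to the edges of the path to $\alpha$. Then the mean of $\log\sum_\alpha w_\alpha e^{X_\alpha}$ is given by the Parisi recursion. Its variance is bounded in terms of the cascade alone. Reweighting by $e^{X_\alpha}$ preserves the averaged law of $t$.

For $\rho=(\sigma^1,\sigma^2)$ and $\rho'=(\tau^1,\tau^2)$, put
\[
 \sR:=\bigl(R(\sigma^i,\tau^j)\bigr)_{i,j\le2}\quad\text{and}\quad \sq(t):=\begin{pmatrix}t&t\wedge u\\t\wedge u&t\end{pmatrix}.
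\]
We use the Frobenius norm and inner product on $2\times2$ matrices. The process $H^B(\rho)$ has covariance $\frac N2|\sR|^2$. Let $Z(\rho,\alpha)$ and $Y(\alpha)$ be independent centered Gaussian processes with covariances $N\,\sR\cdot\sq(t)$ and $\frac N2|\sq(t)|^2$. The recursion gives
\begin{align}
 \frac1{\beta N}\E\log\sum_\alpha w_\alpha e^{\beta\sqrt a\,Y}&=a\int_0^1t\gamma_n(t)\dd t,\label{eq:Y}\\
 \frac1{\beta N}\E\log\sum_{\rho\in\Sigma_N^2,\,\alpha}w_\alpha e^{\beta\sqrt a\,Z}&\le\begin{cases}2\Phi_{\gamma_n}(0,0)+2/\beta,&a=1,\\ C(\sqrt a+1/\beta),&0\le a\le1.\end{cases}\label{eq:Z}
\end{align}
Indeed, the left side of \eqref{eq:Z} is $2\Psi(0,0)$, where $\Psi_t+\frac a2(\Psi_{xx}+\gamma_n\Psi_x^2)=0$, $\Psi(1,x)=\beta^{-1}\log(2\cosh\beta x)$, and $|\Psi_x|\le1$. For $a,s\in[0,1]$, define
\begin{gather*}
 \mathcal H_{a,s}:=\sqrt{\tfrac a2}\,H^A+\sqrt{\tfrac s2}\,H^B+\sqrt{1-\tfrac{a+s}2}\,Z+\sqrt{\tfrac{a+s}2}\,Y,\\
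 \phi_{\cB}(a,s):=\frac1{\beta N}\E\Bigl[\log\sum_{\rho\in\cB,\,\alpha}w_\alpha e^{\beta\mathcal H_{a,s}}\Bigm|A\Bigr].
\end{gather*}
Let $\langle\cdot\rangle$ be the Gibbs average for $\mathcal H_{1,s}$ with $\rho$ restricted to $\cB$. Since $\cB$ depends only on $A$, Gaussian integration by parts gives
\begin{equation}\label{eq:guerra}
 \partial_s\E'\phi_{\cB}(1,s)\le-\frac\beta8\E'\bigl\langle|\sR-\sq(t)|^2\bigr\rangle+\frac{\beta\varepsilon^2}4.
\end{equation}
Let $\mathcal A\supset\cB$ be the deterministic set of all pairs with $|R-u|\le\varepsilon$. The same computation in the variable $a$ gives $\E\phi_{\mathcal A}(1,0)\le\phi_{\mathcal A}(0,0)+\beta\varepsilon^2/4$. The variance of $\phi_{\mathcal A}(1,0)$ is $O(1/N)$. Hence, for large $N$, equations \eqref{eq:bad-max}--\eqref{eq:Z} yield
\[
 \E'\phi_{\cB}(1,0)\le2\Phi_{\gamma_n}(0,0)+\frac C\beta\quad\text{and}\quad\E'\phi_{\cB}(1,1)\ge2e_\star+\int_0^1t\gamma_n(t)\dd t-\frac C\beta.
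\]
The two right sides differ by at most $C\kappa_n$. Integrating \eqref{eq:guerra}, we can therefore fix $s\in[1-\sqrt{\kappa_n},1)$, depending on $n$ and $N$, such that
\begin{equation}\label{eq:sync}
 \beta\,\E'\bigl\langle|\sR-\sq(t)|^2\bigr\rangle\le C\sqrt{\kappa_n}.
\end{equation}

\step{Step 3: Two properties of the Gibbs measure.}
First, its samples are near-ground states of $H$. Fix $(A,B)$ with $\|B\|\le3$. For any nonempty set $\cB'$ of pairs, the conditional mean of $(\beta N)^{-1}\log\sum_{\rho\in\cB',\alpha}w_\alpha e^{\beta\mathcal H_{1,s}}$ is
\[
 \frac1N\max_{\cB'}H+\frac{1+s}2\int_0^1t\gamma_n(t)\dd t+O(\kappa_n^{1/4}).
\]
For the lower bound, keep one maximizing pair and use Jensen's inequality in $Z$. For the upper bound, replace $H$ by its maximum over $\cB'$ and use \eqref{eq:Y} and \eqref{eq:Z}; the contributions of the independent processes $Y$ and $Z$ add in the recursion. The conditional variance tends to zero as $N\to\infty$. Apply this to $\cB$ and to $\cB\setminus S(C\kappa_n^{1/4}N)^2$. With \eqref{eq:bad-max} and $C$ large, we obtain
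\begin{equation}\label{eq:samples}
 \lim_{N\to\infty}\E'\bigl\langle\1\{\rho\notin S(C\kappa_n^{1/4}N)^2\}\bigr\rangle=0\qquad\text{for each large }n.
\end{equation}
Thus every relation $\approx$ that is already known holds for the samples with error $o(1)$, outside an event whose probability vanishes at fixed $\beta$.

Second, if $F$ is bounded, Lipschitz, and zero near $\sq(1)$, then
\begin{equation}\label{eq:overlap-law}
 \beta\,\E'\langle F(\sR)\rangle=\int_{[0,1)}F(\sq(t))\dd\widehat\gamma(t)+o(1).
\end{equation}
To see this, fix a small $\delta>0$. On $\{t>1-\delta\}$ we have $F(\sq(t))=0$ and $|F(\sR)|\le C|\sR-\sq(t)|^2$. The event $\{t\le1-\delta\}$ has probability at most $C/\beta$. By \eqref{eq:sync} and the Cauchy--Schwarz inequality, we may therefore replace $F(\sR)$ by $F(\sq(t))$. The law of $t$ is known, and $\mathrm d\widehat\gamma_n\to\mathrm d\widehat\gamma$ vaguely on $[0,1)$. This proves \eqref{eq:overlap-law}.

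\step{Step 4: Integration by parts in $B$.}
The covariance of $(x,By)$ and $H^B(\tau)$ is $(x,\tau)(y,\tau)$. Therefore
\begin{equation}\label{eq:ibp}
 \E'\langle V_{k+1}(\sigma^1,\sigma^2)\rangle=\beta\sqrt s\,\E'\langle\mathcal D\rangle
 \quad\text{and}\quad
 \sum_{i\le2}\E'\langle V_1(\sigma^i,\sigma^i)\rangle=\beta\sqrt s\,\E'\langle\Delta\rangle.
\end{equation}
Here we have symmetrized in $\rho$ and $\rho'$, so that
\begin{gather*}
 \mathcal D:=\tfrac12\bigl[J(\rho,\rho)+J(\rho',\rho')-J(\rho,\rho')-J(\rho',\rho)\bigr],\qquad J(\rho,\rho'):=\sum_{j\le2}(\sigma^1,\tau^j)W_k(\sigma^2,\tau^j),\\
 \Delta:=2+R(\sigma^1,\sigma^2)^2+R(\tau^1,\tau^2)^2-|\sR|^2.
\end{gather*}
The quantity $2\Delta$ is the squared norm of the tensor $\sum_j(\sigma^j\otimes\sigma^j-\tau^j\otimes\tau^j)$, so $\Delta\ge0$. The quantity $2\mathcal D$ is the inner product of this tensor with $2^{k/2}(\sigma^1\otimes U_k(A)\sigma^2-\tau^1\otimes U_k(A)\tau^2)$. Hence $|\mathcal D|\le C(\delta_1+\delta_2)$, where $\delta_j:=1-\sR_{jj}$.

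We claim that $|\mathcal D|\le C\Delta$ when $\sR$ lies in a fixed neighborhood of $\sq(1)$ and $n$ is large. If $u=1$, this follows from $\Delta=4(1-\sR_{11}^2)$. If $u<1$, assume by symmetry that $\delta_2\le\delta_1$. By \eqref{eq:triangle}, the entries $\sR_{12}$ and $\sR_{21}$ are within $\delta_2$ of $R(\sigma^1,\sigma^2)$ and $R(\tau^1,\tau^2)$, respectively. It follows that $\Delta\ge2\sum_j\delta_j(1-u-\varepsilon-\delta_j)$, which proves the claim.

Since $V_1(\sigma,\sigma)\approx(\sigma,G\sigma)\approx2e_\star$, equations \eqref{eq:samples} and \eqref{eq:ibp} give $\beta\E'\langle\Delta\rangle=4e_\star+o(1)$. By Lemma~\ref{lem:sum},
\[
 \int_{[0,1)}\bigl(|\sq(1)|^2-|\sq(t)|^2\bigr)\dd\widehat\gamma(t)=4\int_0^1t\gamma(t)\dd t=4e_\star.
\]
Let $0\le\vartheta\le1$ be a Lipschitz cutoff equal to one near $\sq(1)$. We can compute $\beta\E'\langle(1-\vartheta(\sR))\Delta\rangle$ by \eqref{eq:overlap-law}. Subtracting, we find
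\[
 \beta\,\E'\langle\vartheta(\sR)\Delta\rangle=\int_{[0,1)}\vartheta(\sq(t))\bigl(|\sq(1)|^2-|\sq(t)|^2\bigr)\dd\widehat\gamma(t)+o(1).
\]
The integral tends to zero as the support of $\vartheta$ shrinks to $\sq(1)$. By the claim, the contribution of $\vartheta(\sR)\mathcal D$ to \eqref{eq:ibp} is then negligible.

For the remaining part, $\beta\E'\langle1-\vartheta(\sR)\rangle$ is bounded by \eqref{eq:overlap-law}. The induction hypothesis therefore lets us replace $W_k$ by $\Omega_k(R)$. At $\sR=\sq(t)$, the function $J$ becomes
\[
 j(t):=t\,\Omega_k(t\wedge u)+(t\wedge u)\,\Omega_k(t).
\]
Using \eqref{eq:overlap-law}, shrinking the cutoff, and applying \eqref{eq:recursion}, we obtain
\[
 \E'\langle V_{k+1}(\sigma^1,\sigma^2)\rangle=\int_0^1j'(t)\widehat\gamma(t)\dd t+o(1)=\Omega_{k+1}(u)+o(1).
\]
By Lemma~\ref{lem:matrix}(a), the same holds with $W_{k+1}$ in place of $V_{k+1}$. This contradicts the definition of $\cB$.
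\end{proof}

\section{Tilting the couplings}\label{sec:tilt}

Put $S^+:=S(\sqrt{NE})$. Every relation $\approx$ holds on $S^+$ with an error that tends to zero in probability. We shall change the Hamiltonian only by $O(E)$, and $E=o(\sqrt{NE})$. A configuration outside $S^+$ thus has depth much larger than $E$ both before and after the change. It trivially satisfies every upper bound on energy required below, and we do not mention such configurations again.

\subsection{The cost of a prescribed change}

Let $\mathcal C$ be the class of continuous functions $\psi$ on $[0,1]$ such that $\psi(t)/(1-t)$ has a finite limit at one. For $\psi\in\mathcal C$, the integral $\nu(\psi):=\int\psi\dd\nu$ is finite by Lemma~\ref{lem:sum}. For a kernel $K$ on $\Sigma_N$, put
\[
 d_K(\sigma,\tau):=\tfrac12K(\sigma,\sigma)+\tfrac12K(\tau,\tau)-K(\sigma,\tau).
\]

\begin{proposition}[Tilting]\label{prop:tilt}
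Let $\psi\in\mathcal C$ and $\eta>0$. There are a symmetric kernel $K$, even in each variable and depending only on $A$, and an event $\mathcal G$ that holds w.h.p., with the following properties.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=2.2em]
\item On $\mathcal G$, the kernel is bounded uniformly in $N$. Moreover, for $\sigma,\tau\in S^+$ and $r=r(\sigma,\tau)$,
\[
 |K(\sigma,\tau)-\psi(0)+\psi(r)|\le\eta\quad\text{and}\quad|d_K(\sigma,\tau)-\psi(r)|\le\eta(1-r).
\]
\item For each $\sigma$ there are maps $\omega\mapsto T_\sigma^\pm\omega$ that fix $A$ and replace $H$ by $H\pm EK(\sigma,\cdot)$. For every measurable list $\cL(\omega)\subset\Sigma_N$, every $M>0$, and all large $N$,
\begin{equation}\label{eq:list}
 \E\Bigl[\1_{\mathcal G}\,\#\bigl\{\sigma\in S^+:\ \sigma\in\cL(T^\pm_\sigma\omega),\ |\cL(T^\pm_\sigma\omega)|\le M\bigr\}\Bigr]\le Me^{E(\pm\nu(\psi)+\eta)}.
\end{equation}
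\end{enumerate}
\end{proposition}

\begin{proof}
\step{Step 1: Approximation of $\psi$.}
Give $\mathcal C$ the norm $\sup_{t<1}|\psi(t)|/(1-t)$. The functional $\nu$ is continuous in this norm, so it suffices to treat a dense set of $\psi$. The $C^1$ functions in $\mathcal C$ that are constant near zero are dense. For such a function, $F(t):=(\psi(0)-\psi(t))/t$ is $C^1$ and $F(0)=0$. By Theorem~\ref{thm:input}, $\chi$ is strictly decreasing. The Weierstrass theorem therefore shows that the functions $\Omega_k'=(k+1)\chi^k$ span a dense subspace of $C([0,1])$. Approximating $F'$ uniformly, we may assume that
\[
 \psi(t)=F(1)-tF(t),\qquad\text{where }F=\sum_kc_k\Omega_k\text{ is a finite sum.}
\]

\step{Step 2: The kernel.}
Put $P:=\sum_kc_k2^{k/2}U_k(A)$ and $K(\sigma,\tau):=(\sigma,\tau)(\sigma,P\tau)$. Proposition~\ref{prop:spectral} gives $(\sigma,P\tau)\approx F(R)$, and hence $K\approx rF(r)=\psi(0)-\psi(r)$. This proves the first estimate in (a), and the second when $r$ is bounded away from one. When $r$ is close to one, we may assume $R=r$. With $v:=\sigma-\tau$,
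\[
 d_K(\sigma,\tau)=\tfrac12(v,Pv)+(1-r)(\sigma,P\tau)\quad\text{and}\quad(v,v)=2(1-r).
\]
By Lemma~\ref{lem:matrix}(b), the ratio $d_K/(1-r)$ is close to $c_0+F(1)$. Since $\chi(1)=0$, this number is $F'(1)+F(1)=\lim_{t\uparrow1}\psi(t)/(1-t)$. This proves (a).

\step{Step 3: The change of measure.}
Let $T_\sigma^\pm$ add the matrix $\pm\sqrt2\,EN^{-2}\bigl(\sigma(P\sigma)^{\mathsf T}+(P\sigma)\sigma^{\mathsf T}\bigr)$ to $B$. It changes $H$ as stated. Given $A$, it is a translation. If $\mathfrak p$ is the density of $\omega$ and $\|A\|\le3$, then
\[
 \log\frac{\mathfrak p(\omega)}{\mathfrak p(T_\sigma^\pm\omega)}=\pm E\sum_kc_kV_{k+1}(\sigma,\sigma)+O(E^2/N).
\]
Lemma~\ref{lem:matrix}(a), Proposition~\ref{prop:spectral}, and \eqref{eq:recursion} at $u=1$ give
\[
 \sum_kc_kV_{k+1}(\sigma,\sigma)\approx\sum_kc_k\Omega_{k+1}(1)=\int_0^1(tF(t))'\gamma(t)\dd t=\nu(\psi).
\]
We can thus choose $\mathcal G$ so that the density ratio is at most $e^{E(\pm\nu(\psi)+\eta)}$ on $\mathcal G$ for all $\sigma\in S^+$. Change variables separately for each $\sigma$. The left side of \eqref{eq:list} is then at most this factor times $\E[\,|\cL|\,\1_{\{|\cL|\le M\}}]$, and the expectation is at most $M$.
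\end{proof}

Our lists are built from the \emph{corrected Hamiltonians} $\widehat H_\pm(\tau;\omega):=H(\tau;\omega)\mp\frac E2K(\tau,\tau)$. They do not involve $\sigma$, and
\begin{equation}\label{eq:corrected}
 \widehat H_\pm(\tau;T_\sigma^\pm\omega)=H(\tau;\omega)\mp E\,d_K(\sigma,\tau)+\text{a constant independent of }\tau.
\end{equation}

\subsection{Ultrametricity of all near-ground states}

Let $\cQ_n$ be the set of $n\times n$ matrices $Q$ with the following property. For every neighborhood of $Q$ there is a sequence $y_N=o(N)$ such that, with probability not tending to zero, some tuple in $S(y_N)^n$ has its overlap matrix in that neighborhood. The set $\cQ_n$ is a compact set of Gram matrices of unit vectors, and it is invariant under permutations and sign changes of the vectors. If a compact set is disjoint from $\cQ_n$, then w.h.p.\ it contains no overlap matrix of a tuple from $S^+$.

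\begin{lemma}[Duplication]\label{lem:dup}
Let $n\ge2$, $Q\in\cQ_n$, and $\max_{l<n}|Q_{ln}|\le a<1$. Then $Q$ extends to a matrix $Q'\in\cQ_{n+1}$ with $Q'_{l,n+1}=Q_{ln}$ for $l<n$ and $|Q'_{n,n+1}|\le a$.
\end{lemma}

\begin{proof}
Suppose not. By compactness, there is a $\theta\in(0,1-a)$ such that no matrix in $\cQ_{n+1}$ satisfies these requirements up to an error $\theta$ in each entry. Choose $1\le y_N=o(N)$ such that, with probability not tending to zero, there are $\sigma^1,\dots,\sigma^n\in S(y_N)$ whose overlaps are within $\theta/8$ of $Q$. We work on this event, intersected with events that hold w.h.p., and take $E:=\sqrt{Ny_N}$.

Let $\psi$ equal $1$ on $[0,a+\theta/2]$, equal $-2\kappa(1-t)$ on $[a+\theta,1]$, and be affine in between. Fix $\kappa>0$ so small that $\nu(\psi)\ge\gamma(a+\theta/2)-2\kappa>0$. Apply Proposition~\ref{prop:tilt} with a small $\eta<\kappa$.

Let $\sigma$ maximize $H-\kappa E(1-R(\sigma^n,\cdot))$. Then $\sigma\in S(y_N)$ and $1-R(\sigma,\sigma^n)\le y_N/(\kappa E)\to0$. By \eqref{eq:triangle} and evenness,
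\begin{equation}\label{eq:ekeland}
 H(\tau)\le H(\sigma)+\kappa E(1-r(\sigma,\tau))\qquad\forall\tau.
\end{equation}
We show that $\sigma$ belongs to a short list computed from $\widetilde\omega:=T_\sigma^-\omega$.

We have $K\ge-\eta$ on $S^+$, and $|K(\sigma,\sigma^l)|\le\eta$ for $l<n$. Hence the set $\widetilde S$ of configurations of depth at most $3\eta E$ for $\widetilde\omega$ contains $\sigma^1,\dots,\sigma^{n-1}$ and is contained in $S(6\eta E)$. By a fixed rule, choose a maximal $(1-\theta/4)$-separated subset of $\widetilde S$, and let $\mathcal N$ consist of its elements and their negatives. Lemma~\ref{lem:crude} gives $|\mathcal N|\le2e^{288\eta E/\theta}$. For each $(\tau^l)_{l<n}\in\mathcal N^{n-1}$, consider the set
\[
 \{\tau:\ |R(\tau,\tau^l)-Q_{ln}|\le\theta/2\text{ for all }l<n\}.
\]
If it is nonempty, put one maximizer of $\widehat H_-(\cdot\,;\widetilde\omega)$ over this set, and its negative, in $\cL(\widetilde\omega)$.

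Choose $\tau^l\in\mathcal N$ with $R(\tau^l,\sigma^l)\ge1-\theta/4$. The corresponding set contains $\sigma$. Any element $\tau\in S^+$ of this set has $|R(\tau,\sigma^l)-Q_{ln}|\le\theta$ for all $l<n$, so the choice of $\theta$ forces $r(\sigma,\tau)>a+\theta$. Then $d_K(\sigma,\tau)\le-(2\kappa-\eta)(1-r(\sigma,\tau))$. By \eqref{eq:corrected} and \eqref{eq:ekeland}, only $\pm\sigma$ can be maximizers, so $\sigma\in\cL(\widetilde\omega)$.

By \eqref{eq:list}, the event on which we worked has probability at most
\[
 2^n\exp\bigl\{E\bigl(288n\eta/\theta+\eta-\nu(\psi)\bigr)\bigr\}.
\]
This tends to zero when $\eta$ is small, a contradiction.
\end{proof}

\begin{proposition}[Uniform ultrametricity]\label{prop:ultra}
For every $\delta>0$, w.h.p.\ all $\sigma,\sigma',\tau\in S^+$ satisfy
\begin{equation}\label{eq:ultra}
 r(\sigma',\tau)\ge\min\{r(\sigma,\sigma'),r(\sigma,\tau)\}-\delta.
\end{equation}
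Consequently,
\begin{equation}\label{eq:isosceles}
 r(\sigma,\sigma')>r(\sigma,\tau)+\delta\quad\Longrightarrow\quad|r(\sigma',\tau)-r(\sigma,\tau)|\le\delta.
\end{equation}
\end{proposition}

\begin{proof}
Let $Q\in\cQ_3$. After relabeling and changing signs, $a:=Q_{12}\ge\max\{|Q_{13}|,|Q_{23}|\}$. It suffices to prove $Q_{13}=Q_{23}$, which is clear if $a=1$. Otherwise, apply Lemma~\ref{lem:dup} repeatedly to obtain $\ell$ copies of each of the first two vectors. Inner products within each group are at most $a$, and all other inner products are those of $Q$. The barycenters $v^1,v^2$ of the two groups satisfy $|v^1-v^2|^2\le2/\ell$. Taking inner products with the third vector gives $|Q_{13}-Q_{23}|\le\sqrt{2/\ell}$, and $\ell$ is arbitrary. Two applications of \eqref{eq:ultra} give \eqref{eq:isosceles}.
\end{proof}

\section{Peaks and their profiles}\label{sec:peaks}

\subsection{The upper bound}

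For a function $\varphi$ on $[0,q]$, call $\sigma$ a \emph{$(\varphi,q)$-peak} if
\[
 H(\tau)\le H(\sigma)+E\varphi(r(\sigma,\tau))\qquad\text{whenever }r(\sigma,\tau)\le q.
\]
The function $\varphi$ may take both signs.

\begin{proposition}[Counting peaks]\label{prop:upper}
Let $q\in(0,1)$, $L<\infty$ and $\eta>0$. Let $\varphi$ be a continuous function or a step function on $[0,q]$. W.h.p., every $q$-separated set of $(\varphi,q)$-peaks in $S(LE)$ has at most
\[
 \exp\Bigl\{E\Bigl(\int_0^q\varphi\dd\nu+\eta\Bigr)\Bigr\}
\]
elements. In particular, if the integral is negative, then w.h.p.\ $S(LE)$ contains no such peak.
\end{proposition}

\begin{proof}
Since $\nu$ has no atoms, a step function has a continuous majorant with nearly the same integral. We may thus assume that $\varphi$ is continuous and, after increasing $L$, that $|\varphi|\le L$.

\step{Step 1: A metric on $S^+$.}
Fix a small $\delta>0$. Let $\varphi_0$ equal $L+1$ on $[0,q+\delta]$, vanish on $[q+2\delta,1]$, and be affine in between. Put $\Lambda:=(L+1)/\delta$ and $b(t):=\Lambda\min\{\delta',1-t\}$. Here $\delta'\in(0,1-q-2\delta)$ is chosen so small that $\nu(b)=\Lambda\chi(1-\delta')\le\delta$. The function $\varphi_0+b$ is nonincreasing and $\Lambda$-Lipschitz.

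W.h.p., $d:=(\varphi_0+b)\circ r$ satisfies the triangle inequality on $S^+$. Indeed, suppose that $r(\sigma,\sigma')\ge r(\sigma,\tau)$, the other case being symmetric. By \eqref{eq:triangle} and \eqref{eq:ultra},
\[
 r(\sigma',\tau)\ge r(\sigma,\tau)-\min\{\delta',1-r(\sigma,\sigma')\}.
\]
Hence $d(\sigma',\tau)\le d(\sigma,\tau)+b(r(\sigma,\sigma'))\le d(\sigma,\tau)+d(\sigma,\sigma')$.

\step{Step 2: Improving a peak.}
For a peak $\pi\in S(LE)$, let $\sigma=\sigma(\pi)$ maximize $H-Ed(\pi,\cdot)$ over $S(LE)$. Then $H(\sigma)\ge H(\pi)$ and $d(\pi,\sigma)\le L$, so $r(\pi,\sigma)>q+\delta$. By \eqref{eq:ultra}, the map $\pi\mapsto\sigma(\pi)$ is injective on $q$-separated sets. The triangle inequality gives
\[
 H(\tau)-H(\sigma)\le E\,d(\sigma,\tau)\qquad\forall\tau;
\]
for $\tau\notin S(LE)$ the left side is negative. If $r(\sigma,\tau)\le q-\delta$, then $r(\pi,\tau)=r(\sigma,\tau)+o(1)$ by \eqref{eq:isosceles}. In that case we also have
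\[
 H(\tau)-H(\sigma)\le H(\tau)-H(\pi)\le E\bigl(\varphi(r(\sigma,\tau))+\delta\bigr).
\]

\step{Step 3: Raising the improved peak to the top.}
Let $\varphi_1$ be continuous, equal to $\varphi+\delta$ on $[0,q-2\delta]$, equal to $\varphi_0$ on $[q-\delta,1]$, and between $\varphi+\delta$ and $L+1$ on the remaining interval. Put $\psi:=\varphi_1+b+2\delta(1-t)\in\mathcal C$. Since $\nu$ has no atom at $q$, we have $\nu(\psi)\to\int_0^q\varphi\dd\nu$ as $\delta\to0$.

Apply Proposition~\ref{prop:tilt} with error $\delta$. Step 2 gives $H(\tau)-Ed_K(\sigma,\tau)<H(\sigma)$ for all $\tau\ne\pm\sigma$. Let $\cL(\omega)$ be the set of maximizers of $\widehat H_+(\cdot\,;\omega)$. By \eqref{eq:corrected}, $\cL(T_\sigma^+\omega)=\{\pm\sigma\}$. Equation \eqref{eq:list} with $M=2$ and Markov's inequality show that w.h.p.\ there are at most $e^{E(\nu(\psi)+2\delta)}$ such configurations $\sigma$. It remains to take $\delta$ small.
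\end{proof}

Apply the proposition to a ground state, with $\varphi\equiv-\eta$. It shows that, for all $a\in(0,1)$ and $\eta>0$,
\begin{equation}\label{eq:partner}
 \text{w.h.p.\ each ground state $\sigma$ has a partner $\tau\in S(\eta E)$ with }r(\sigma,\tau)\le a.
\end{equation}

\subsection{The lower bound}

To produce configurations with a given profile, we impose that profile around the ground state by hand. The modified disorder must then contain many other configurations with the same profile, since otherwise we could locate the modification. The upper bound shows that most of them are almost unaffected by it. Recall $\cI_p$ from \eqref{eq:I}.

\begin{proposition}[Existence of peaks]\label{prop:lower}
Let $0<a<q<1$. Let $p\ge0$ be Lipschitz on $[0,1]$, zero on $[0,a]$, and constant on $[q,1]$. Suppose that $\cI_p>0$ on $(a,q]$. For every $\eta>0$, w.h.p.\ there is a $q$-separated set of at least $e^{E(\cI_p(q)-\eta)}$ configurations that satisfy \textup{(P1)} and \textup{(P2)}.
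\end{proposition}

\begin{proof}
Choose $a_1\in(a,q)$ such that $p\le\eta/2$ on $[0,a_1]$, and put $c:=\min_{[a_1,q]}\cI_p>0$. Let $\delta>0$ be small compared with $\eta$ and $c$. The constants in $O(\delta)$ below depend only on $p$ and $q$.

\step{Step 1: Imposing the profile.}
Apply Proposition~\ref{prop:tilt}, with error $\delta$, to
\[
 \psi(t):=p(1)-p(t)-2\delta(1-t),\qquad\text{for which }\nu(\psi)=\cI_p(q)-2\delta.
\]
Let $\sigma$ be a ground state, let $\widetilde\omega:=T_\sigma^-\omega$, and let $\widetilde D$ be the depth for $\widetilde\omega$. On $S^+$ we have $|K-p\circ r|\le3\delta$. Since $p\ge0$, and by \eqref{eq:partner}, the maximal energy changes by at most $4\delta E$. Therefore
\begin{equation}\label{eq:new-depth}
 \bigl|\widetilde D(\tau)-D(\tau)-Ep(r(\sigma,\tau))\bigr|\le7\delta E\qquad\forall\tau\in S^+.
\end{equation}

\step{Step 2: The modified disorder has many peaks.}
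For any disorder, let $\cL$ consist of the configurations $\tau$ that satisfy (P1) and (P2) for that disorder to accuracy $7\delta$, and for which
\[
 \widehat H_-(\tau)>\widehat H_-(\tau')\qquad\text{whenever }\tau'\ne\pm\tau\text{ and }r(\tau,\tau')>q.
\]
Keeping one element of each pair $\pm\tau$ makes $\cL$ a $q$-separated set.

We have $\sigma\in\cL(\widetilde\omega)$. Conditions (P1) and (P2) follow from \eqref{eq:new-depth}. The last condition follows from \eqref{eq:corrected}, because $d_K\le-\delta(1-r)$ when $r>q$. Now take $M:=e^{E(\cI_p(q)-4\delta)}$ in \eqref{eq:list}. The right side is $e^{-\delta E}$, so w.h.p.\ $|\cL(\widetilde\omega)|>M$.

\step{Step 3: Return to the original disorder.}
Let $\tau\in\cL(\widetilde\omega)\setminus\{\pm\sigma\}$ and put $t:=r(\sigma,\tau)\le q$. We claim that, for every $\tau'$ and $s:=r(\tau,\tau')$,
\begin{equation}\label{eq:return}
 D(\tau)\le\bigl(p(1)-p(t)+O(\delta)\bigr)E\quad\text{and}\quad D(\tau')\ge\bigl(p(s\vee t)-p(t)-O(\delta)\bigr)E.
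\end{equation}
The first inequality follows from \eqref{eq:new-depth}. If $s\le t+2\delta$, the second follows from $D\ge0$. If $s>t+2\delta$, then $|r(\sigma,\tau')-t|\le\delta$ by \eqref{eq:isosceles}, and we use \eqref{eq:new-depth} together with (P2) for $\widetilde\omega$.

If $t\le a_1$, then $p(s\vee t)-p(t)\ge p(s)-\eta/2$ for all $s$. By \eqref{eq:return}, $\tau$ then satisfies (P1) and (P2) to accuracy $\eta$ for the original disorder.

If $t>a_1$, round $t$ to a point $t'$ of a fixed finite grid of mesh at most $\delta$ in $[a_1,q]$. By \eqref{eq:return}, $\tau$ is a $(\varphi,q)$-peak of depth $O(E)$ for the original disorder, where
\[
 \varphi(s):=p(1)-p(s\vee t')+O(\delta)\quad\text{and}\quad\int_0^q\varphi\dd\nu=\cI_p(q)-\cI_p(t')+O(\delta).
\]
By Proposition~\ref{prop:upper}, w.h.p.\ there are at most $e^{E(\cI_p(q)-c+O(\delta))}$ such $\tau$. For small $\delta$ this is $o(M)$. After discarding them and identifying signs, at least $M/4$ configurations remain.
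\end{proof}

\subsection{Completion of the proofs}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
The right side of \eqref{eq:ODE} is nondecreasing in $g$ and nonincreasing in $m_g$. Hence $m(g)$ is monotone in $g$, and $|m(g)-m(\bar g)|\le\int|g-\bar g|\,\gamma'/\gamma$. Equation \eqref{eq:ODE} also gives
\begin{equation}\label{eq:average}
 \gamma(t)m_g(t)=\int_0^t(g\vee m_g)\dd\nu.
\end{equation}

\step{Step 1: Part \textup{(i)} and the upper bound in \textup{(ii)}.}
Approximating $g$ from below, we may assume that $g=\sum_{j\le k}g_j\1_{[a_j,b_j]}$, where $0<a_1<b_1<\dots<a_k<b_k<q$. Put $b_0:=0$, $b_{k+1}:=q$ and $p:=g\vee m_g$. On $[b_j,b_{j+1}]$ we have $p=g\vee m_g(b_j)$, so $p$ is a step function. We prove (i) by induction on $k$. The case $k=0$ is trivial.

Suppose that (i) is known for all functions with at most $j$ steps, where $j\le k$, and fix $\eta>0$. Let $\sigma\in\cX(g,\theta)$, let $l\le j$, and let $\tau\in S^+$ satisfy $r(\sigma,\tau)\ge b_l$. By \eqref{eq:isosceles}, for any small fixed $\delta>0$ the configuration $\tau$ inherits the gaps
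\[
 \sum_{i\le l}g_i\1_{[a_i+2\delta,\,b_i-2\delta]}
\]
from $\sigma$. Part (i) for this function, with $\delta$ small, gives $D(\tau)\ge(m_g(b_l)-\eta)E$. This holds w.h.p.\ for all such $\sigma$ and $\tau$ at once. Combining it with the definition of $\cX(g,\theta)$, we see that every $\sigma\in\cX(g,\theta)$ is a $(\theta-p+\eta,b_{j+1})$-peak. By \eqref{eq:average},
\[
 \int_0^{b_{j+1}}(\theta-p+\eta)\dd\nu=\gamma(b_{j+1})\bigl(\theta-m_g(b_{j+1})+\eta\bigr).
\]
Note that $m_g(b_k)=m_g(q)=m(g)$. Proposition~\ref{prop:upper} with $j=k-1$ proves (i) for $k$ steps. With $j=k$, it then proves the upper bound in (ii).

\step{Step 2: The lower bound in \textup{(ii)}.}
Choose $a>0$ and $b<q$ such that $g$ is supported in $(2a,b)$, and let $\kappa>0$ be small. Choose a Lipschitz $\bar g\ge g$, supported in $[2a,b]$, with $m(\bar g)\le m(g)+\kappa$. Put $p_0:=\bar g\vee m_{\bar g}$. By \eqref{eq:average}, $\cI_{p_0}=\gamma\,(p_0-m_{\bar g})\ge0$.

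Let $p_1$ start at zero, increase linearly by $\kappa$ on $[a,2a]$, increase linearly by $\theta-m(\bar g)-2\kappa$ on $[q-\kappa,q]$, and be locally constant elsewhere. Then $p:=p_0+p_1$ satisfies the hypotheses of Proposition~\ref{prop:lower}. Moreover,
\[
 p(1)=\theta-\kappa,\qquad p\ge g+\kappa\text{ on }\{g>0\},\qquad\cI_p(q)\ge\gamma(q-\kappa)\bigl(\theta-m(g)-3\kappa\bigr).
\]
The configurations given by that proposition with $\eta=\kappa$ belong to $\cX(g,\theta)$. Letting $\kappa\to0$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Fix $q\in(b,1)$. The random variable in the theorem is at least $\lambda>0$ exactly when $\cX(\lambda\1_{[a,b]},1)$ is nonempty. Solving \eqref{eq:ODE} gives $m(\lambda\1_{[a,b]})=\lambda(1-\gamma(a)/\gamma(b))$. Now apply Theorem~\ref{thm:count}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:profiles}]
\step{Step 1: Necessity.}
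Let $\eta$ be small, and suppose that $\sigma$ has profile $p$ to accuracy $\eta$. If $p(0)<0$, then (P3) fails at zero. If $p(0)>0$, choose $a>0$ with $p\ge p(0)/2$ on $[0,2a]$. By \eqref{eq:partner} and \eqref{eq:ultra}, either a ground state or its partner is an element $\tau\in S(\eta E)$ with $r(\sigma,\tau)\le2a$. This contradicts (P2).

Suppose finally that $\cI_p(t)<0$ for some $t\in(0,1)$, and let $\tau$ be given by (P3) at $t$. By (P2) and \eqref{eq:isosceles}, $\tau$ is a $(\varphi,t-3\eta)$-peak of depth $O(E)$, where $\varphi:=p(t)-p+\epsilon(\eta)$ and $\epsilon(\eta)\to0$ as $\eta\to0$. The integral of $\varphi$ over $[0,t-3\eta]$ tends to $\cI_p(t)<0$. For small $\eta$, Proposition~\ref{prop:upper} excludes such a peak w.h.p.

\step{Step 2: Reduction to the hypotheses of Proposition~\ref{prop:lower}.}
Assume \eqref{eq:admissible}. It suffices to treat uniform approximations of $p$. Put $\bar p(t):=\gamma(t)^{-1}\int_0^tp\dd\nu$ and $h:=p-\bar p$. The function $h$ is continuous and nonnegative on $[0,1)$, and $h(0)=0$. Since $\bar p'=h\gamma'/\gamma$ and $\bar p(0+)=0$,
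\begin{equation}\label{eq:param}
 p(t)=h(t)+\int_0^th\,\frac{\gamma'}\gamma\quad\text{and}\quad\cI_p=\gamma h.
\end{equation}
The second identity holds for every $p$ defined by the first. Choose $q\ge1-\eta$ so close to one that $p$ oscillates little on $[q,1]$. On $[0,q]$, approximate $h$, both uniformly and in $L^1(\gamma'/\gamma\dd t)$, by a Lipschitz function that vanishes on some $[0,a]$ and is positive on $(a,q]$. Define a new $p$ on $[0,q]$ by \eqref{eq:param}, and extend it by a constant. It is uniformly close to the old one and satisfies the hypotheses of Proposition~\ref{prop:lower}.

\step{Step 3: Partners at every overlap.}
Apply Proposition~\ref{prop:lower} with an accuracy $\delta<\eta$, and call the resulting set $\mathcal F$. Its elements satisfy (P1) and (P2). They also satisfy (P3) for $t\ge q$, with $\tau=\sigma$.

Divide $[0,q]$ into finitely many intervals $J$, of length at most $\eta$, on each of which $p$ oscillates by at most $\eta/2$. For each $J$, choose a nonzero continuous function $0\le f_J\le\eta/2$ supported in $J$. Since $\nu$ has full support, $\nu(f_J)>0$. If $\sigma\in\mathcal F$ violates (P3) at a point of $J$, then $D(\tau)>(p(r(\sigma,\tau))+\eta/2)E$ whenever $r(\sigma,\tau)\in J$. Thus $\sigma$ is a $(p(1)-p+2\delta-f_J,q)$-peak. By Proposition~\ref{prop:upper}, w.h.p.\ at most $e^{E(\cI_p(q)-\nu(f_J)+O(\delta))}$ elements of $\mathcal F$ are such peaks. When $\delta$ is small compared with $\min_J\nu(f_J)$, this is $o(|\mathcal F|)$. Hence some element of $\mathcal F$ satisfies (P3).
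\end{proof}

\appendix

\section{Proofs of technical lemmas}\label{app:technical}

\subsection{Proof of Lemma~\ref{lem:sum}}

These identities are known under the no-overlap-gap assumption; compare \cite{EMS} and \cite[Lemma 2.9]{Sellke}. We include a short proof. Put $\Phi:=\Phi_\gamma$, and let $\mathrm dX_t=\gamma(t)M_t\dd t+\mathrm dW_t$ with $X_0=0$, where $M_t:=\Phi_x(t,X_t)$ and $W$ is a Brownian motion. Put $C_t:=\Phi_{xx}(t,X_t)$. By Theorem~\ref{thm:input} and \cite[Lemmas 3.1, 3.4, 3.8 and Proposition 3.2]{Chen}, the function $\Phi(t,\cdot)$ is even and one-Lipschitz, $\Phi_{xx}$ is positive and nonincreasing in $|x|$, and
\[
 \mathrm dM=C\dd W,\qquad\mathrm dC=-\gamma C^2\dd t+\Phi_{xxx}\dd W,\qquad\E M_t^2=t,\qquad\E C_t^2=1.
\]
Thus $M_t\to M_1\in\{-1,1\}$ and $X_t\to X_1$ as $t\uparrow1$, and $X_t$ has the sign of $M_t$. On the event $\{X_1=0,\ M_1=1\}$ we would have $0<X_t\le W_t-W_1$ for all $t$ near one, which has probability zero. By symmetry, $X_1\ne0$ almost surely.

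For $x>0$ we have $\frac x2\Phi_{xx}(t,x)\le1-\Phi_x(t,x/2)$. By convexity, the right side tends to zero as $t\uparrow1$, uniformly for $x$ bounded away from zero. Hence $C_t\to0$ almost surely, and also in $L^1$ because $\E C_t^2=1$. Integrating the equation for $C$ gives $\E C_t=\chi(t)$. In particular, $\chi(0)=C_0=1$.

It\^o's formula gives
\[
 \E[M_tX_t-\Phi(t,X_t)]=-\Phi(0,0)+\frac12\int_0^ts\gamma(s)\dd s+\int_0^t\E C_s\dd s.
\]
The left side tends to zero as $t\uparrow1$. Therefore $e_\star=\int_0^1\chi=\int_0^1t\gamma(t)\dd t$.

\subsection{Proof of Lemma~\ref{lem:crude}}

Put $x:=3y/(1-q)\le N/2$. For $\pi\in S(y)$, let $\sigma$ maximize $H-x(1-r(\pi,\cdot))$. Then $1-r(\pi,\sigma)\le(1-q)/3$, so $\pi\mapsto\sigma$ is injective on $q$-separated sets. By \eqref{eq:triangle},
\[
 H(\tau)\le H(\sigma)+x(1-r(\sigma,\tau))\le H(\sigma)+x(1-R(\sigma,\tau)^2)\qquad\forall\tau.
\]
Thus $\sigma$ is a ground state for $G+2xN^{-2}\sigma\sigma^{\mathsf T}$. The ratio of the Gaussian density at $G$ to the density at this matrix is $\exp\{x(\sigma,G\sigma)+x^2/N\}$, which is at most $e^{7x/2}$ when $\|G\|\le3$. Almost every matrix has exactly two ground states. Changing variables for each $\sigma$, we find that the expected number of such $\sigma$ on $\{\|G\|\le3\}$ is at most $2e^{7x/2}$. By Markov's inequality, w.h.p.\ there are at most $e^{4x}$.

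For the second assertion, $S(y)$ is covered by $\Pack_q(S(y))$ sets of the form $\{\tau:r(\sigma,\tau)>q\}$. Each has at most $e^{cN/2}$ elements when $q$ is close to one. Now take $y=\varepsilon N$ with $\varepsilon$ small.

\subsection{Proof of Lemma~\ref{lem:matrix}}

Put $G':=(A-B)/\sqrt2$, which is an independent copy of $G$. Let $M_k:=\E[U_k(A)\mid G]$. The derivative of $U_k$ at $A$ in a direction $X$ is $\sum_{i+j=k-1}U_i(A)XU_j(A)$. Also $\E[G'XG']=N^{-1}((\tr X)I+X^{\mathsf T})$ for deterministic $X$. Gaussian integration by parts gives
\[
 \E[G'U_k(A)\mid G]=\frac1{\sqrt2N}\sum_{i+j=k-1}\E\bigl[(\tr U_i(A))U_j(A)+U_i(A)U_j(A)\bigm|G\bigr]=\frac{M_{k-1}}{\sqrt2}+o(1).
\]
Here the error tends to zero in expected operator norm, because $N^{-1}\tr U_i(A)\to\1_{\{i=0\}}$ in $L^2$ and $\|A\|$ has bounded moments. Since $A=(G+G')/\sqrt2$ and $B=(G-G')/\sqrt2$, both $M_{k+1}$ and $\E[BU_k(A)\mid G]$ equal
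\[
 2^{-1/2}GM_k-\tfrac12M_{k-1}+o(1).
\]
By induction, both equal $2^{-(k+1)/2}U_{k+1}(G)$ up to an error whose norm tends to zero in probability.

Fix $G$ with $\|G\|\le3$, a polynomial $F$ in $(G,G')$, and vectors with $(x,x)=(y,y)=1$. On $\{\|G'\|\le3\}$, the function $(x,Fy)$ is Lipschitz in $G'$ for the Frobenius norm, with a constant independent of $N$. Apply Gaussian concentration to a Lipschitz extension. For large $N$, the probability that $\|G'\|\le3$ and that $(x,Fy)$ differs from its conditional mean by more than $\eta$ is at most $e^{-cN}$, where $c=c(F,\eta)>0$. The set $S(\varepsilon N)$ depends only on $G$. By Lemma~\ref{lem:crude}, it has at most $e^{cN/4}$ elements w.h.p.\ when $\varepsilon$ is small. A union bound proves (a).

For (b), orthogonal invariance gives $\E U_k(A)=(\1_{\{k=0\}}+o(1))I$. The same concentration bound applies to $(v,U_k(A)v)/(v,v)$ as a function of $A$. When $\delta$ is small, there are at most $e^{cN/2}$ vectors in $\{0,\pm2\}^N$ with at most $\delta N/2$ nonzero entries. Another union bound completes the proof.

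\section{Relations to earlier work}\label{app:relations}

From \cite{Chen} we take Theorem~\ref{thm:input} and the properties of the Parisi PDE quoted in Appendix~\ref{app:technical}. Positivity of $\gamma$ makes the tilts dense in Proposition~\ref{prop:tilt}. Its continuity makes the upper and lower bounds agree. Its strict increase makes the constant in Theorem~\ref{thm:gap} finite and supplies the partners in Theorem~\ref{thm:profiles}.

Propositions~\ref{prop:spectral} and~\ref{prop:ultra} serve here as tools. We include their proofs because we need them for every near-ground state of the unperturbed model. The decomposition of spin-glass states in the eigenbasis of the couplings was studied nonrigorously by Dasgupta and Sompolinsky \cite{DS}. An extensive cost for violating ultrametricity was predicted by Franz, Parisi, and Virasoro \cite{FPV}. Ultrametricity of Gibbs samples is due to Panchenko \cite{Panchenko} under the Ghirlanda--Guerra identities, and to Aronow and Lopatto \cite{AL} for the SK model itself.

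The interpolation in Section~\ref{sec:spectral} is Talagrand's two-replica version \cite{Talagrand} of Guerra's bound \cite{Guerra}, applied conditionally on half of the disorder. Proposition~\ref{prop:tilt} plays the role of the invariance principle in \cite{Panchenko}, and the passage from duplication to ultrametricity through barycenters is taken from that paper. The penalized maximizations are instances of Ekeland's principle \cite{Ekeland}. The decomposition by branching level in Proposition~\ref{prop:lower} is modeled on the spine method for branching random walks.

\end{document}
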